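# Tight Approximation Bounds for Image Restoration via Expansion Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

The expansion algorithm of Boykov, Veksler and Zabih finds a labeling within a factor $2c$ of the global minimum, where $c$ is the ratio of the largest to the smallest nonzero interaction penalty. For piecewise smooth models this factor grows without bound as the labels are refined, and it is attained. We ask what the factor is in image restoration, where the data term measures distance to an observed label, and show that $c$ disappears. For the truncated absolute distance, the worst case factor is exactly $8/3$ with absolute data terms and at most $3$ with quadratic ones. Both are below $2+\sqrt2$, the best guarantee we know of for any earlier polynomial algorithm on these energies. For an arbitrary metric, and data terms comparable to a power of the distance, the worst case factor equals the separation modulus of the metric up to constants. The unmodified algorithm is therefore within $O(1)$ for every concave penalty on intensities, $O(\sqrt m)$ for $m$-dimensional Euclidean labels, and $O(\log k)$ for every metric on $k$ labels.

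**Index Terms** — Energy minimization, graph cuts, expansion moves, image restoration, local search, 0-extension, random partitions.

## 1 Expansion moves in image restoration

A labeling $f$ gives each pixel $p\in\mathcal P$ a label $f_p$ from a set $\mathcal L$ of size $k\ge2$. We consider energies

$$E(f)=E_{data}(f)+E_{smooth}(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{\{p,q\}\in\mathcal N}u_{pq}V(f_p,f_q),$$

where $D_p\ge0$, $u_{pq}\ge0$, $V$ is a metric, and the neighborhood system $\mathcal N$ is arbitrary. An *expansion move* gives one label $\gamma$ to every pixel of a set $S$. We write $f^{S\to\gamma}$ for the result, and call $f$ a *local minimum* if

$$E(f^{S\to\gamma})\ge E(f)\qquad\text{for all }S\text{ and }\gamma. \tag{1}$$

Boykov, Veksler and Zabih [3] compute a local minimum by repeated graph cuts. They prove that $E(f)\le2cE(f^*)$, where $f^*$ is a global minimum and $c=\max V/\min_{\alpha\ne\beta}V(\alpha,\beta)$.

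Their restoration experiment uses the truncated absolute distance $V(\alpha,\beta)=\min(M,|\alpha-\beta|)$ on integer intensities, so the bound is $2M$. Two pixels joined with unit weight attain it. Let $a=M+1$, $D_1(0)=D_2(1)=0$ and $D_1(a)=D_2(a)=M$, and make all other data costs huge. Then $(a,a)$ is a local minimum of energy $2M$, while $(0,1)$ has energy $1$.

In this example a pixel tolerates a distant label but rejects the label next to its favorite. Restoration terms such as $(f_p-I_p)^2$, where $I_p$ is the observed intensity, never behave this way. So how bad can a local minimum be in restoration? We determine the answer up to constants for every metric, and exactly for the truncated absolute distance with absolute data terms.

Section 2 discusses earlier work and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds for general metrics. Section 6 treats the truncated absolute distance, and Section 7 shows that the guarantees can be reached in polynomial time.

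## 2 Related work

The factor $2c$ has been rederived by primal-dual methods [14], and for the Potts model there are sharper bounds that depend on the instance [18]. To remove $c$, authors have changed the algorithm. Linear programming gives $O(\log k)$ for every metric [13, 9], and hierarchical graph cut algorithms match this [16, 15]. For the truncated absolute distance, moves over intervals of labels give $4$ [11]. The best bound we know of is $2+\sqrt2$, obtained by linear programming [6] and by range moves [17]. These results allow arbitrary data terms. Our guarantees restrict the data term and keep the original moves.

Distance-based data terms are known to help other algorithms. If both terms of the energy use the same tree metric, graph cuts find the global minimum [10]. This does not cover truncated distances. When each $D_p$ is a nonnegative combination of functions $V(\cdot,I)$, the problem is called *0-extension*. Rounding a linear program then gives $O(\log k)$ [4] and $O(\log k/\log\log k)$ [8], as well as bounds in terms of random partitions of the labels [1, 19]. Hardness within $\log^{1-\epsilon}k$ follows from the unique games conjecture [7]. We do not improve on [8]. We show that plain expansion moves achieve the random partition bound without computing any partition, and that this bound characterizes them.

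Three of our tools are borrowed. Partitioning at a scale proportional to a pixel's own distance comes from [4, 19]. The sampling procedure of Section 5 is that of [13]. Averaging test moves over intervals of labels goes back to [11].

## 3 Overview of our results

### 3.1 Radial data terms

Let $V=\varphi(d)$, where $d$ is a metric on $\mathcal L$ and $\varphi$ is continuous, concave, nondecreasing and zero only at $0$. Examples are $V=d$ and $V=\min(M,d)$. Fix $\ell\ge1$ and $0<\theta\le1$. We call the data terms *$(\ell,\theta)$-radial* if there are weights $\lambda_p\ge0$ and observations $I_p\in\mathcal L$ with

$$\lambda_p\,\bigl(\theta\, d(\gamma,I_p)\bigr)^\ell\le D_p(\gamma)\le\lambda_p\, d(\gamma,I_p)^\ell\qquad\text{for all }\gamma.$$

Absolute and quadratic deviations have $\theta=1$. A missing observation has $\lambda_p=0$.

### 3.2 Random partitions

The *separation modulus* $\sigma(V)$ is the least $\sigma$ with the following property. For every $s>0$ there is a random partition of $\mathcal L$ into clusters of diameter at most $s$ that separates each pair $\alpha,\beta$ with probability at most $\sigma V(\alpha,\beta)/s$.

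We always have $1\le\sigma=O(\log k)$ [2]. Randomly shifted intervals give $\sigma=1$ on the line. Also, $\sigma=O(1)$ for planar graph metrics [12], and $\sigma=O(\sqrt m)$ in $\mathbb R^m$ under the Euclidean norm [5] or the maximum norm [20].

Applying $\varphi$ does not increase $\sigma$. Indeed, for $V$-diameter $\varphi(t)$ use a partition of $d$-diameter $t$, and note that $\min(1,d/t)\le\varphi(d)/\varphi(t)$. For scales above the range of $\varphi$, one cluster suffices.

### 3.3 Main theorems

**Theorem 3.1** *Fix $\ell\ge1$ and $0<\theta<1$. For every finite metric $V$, the worst ratio $E(f)/E(f^*)$ of a local minimum, over energies with $(\ell,\theta)$-radial data terms, is $\Theta(\sigma(V))$. The constants depend only on $\ell$ and $\theta$. The upper bound also holds for $\theta=1$ and for sums of radial terms, and hence for 0-extension.*

**Theorem 3.2** *Let $\mathcal L=\{0,\dots,k-1\}$, let $V(\alpha,\beta)=\min(M,|\alpha-\beta|)$ for a positive integer $M$, and let $f$ be a local minimum.*

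*(a) If $D_p(\gamma)=\lambda_p|\gamma-I_p|$, then $E(f)\le\frac83E(f^*)$.*

*(b) If $D_p(\gamma)=\lambda_p\min((\gamma-I_p)^2,C)$ with $2M^2\le C\le\infty$, then $E(f)\le3E(f^*)$.*

*For every even $M$, no factor below $8/3$ is valid for all $k$ in either case.*

The restoration experiment in [3] has $M=3$ and $C=20$, so part (b) applies to it.

## 4 Bounding a local minimum

The proof in [3] expands each region of the optimal labeling separately. A slowly varying optimum has many thin regions, and their boundaries are expensive. We first merge these regions, coarsely where $f$ is far from the optimum and finely where it is close. Lemma 4.1 restates the argument of [3], and Theorem 4.2 applies it to the merged labeling.

**Lemma 4.1** *If $f$ is a local minimum and $h$ is any labeling, then*

$$E(f)\le E_{data}(h)+\sum_{\{p,q\}:\,h_p\ne h_q}u_{pq}\bigl[V(h_p,f_q)+V(f_p,h_q)-V(f_p,f_q)\bigr]. \tag{2}$$

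PROOF: Sum the nonnegative changes $E(f^{S\to\gamma})-E(f)$ over $\gamma$, with $S=\{p:h_p=\gamma\}$. The data terms contribute $E_{data}(h)-E_{data}(f)$. Per unit weight, a pair contributes $-V(f_p,f_q)$ if $h_p=h_q$, and $V(h_p,f_q)+V(f_p,h_q)-2V(f_p,f_q)$ otherwise. ■

**Theorem 4.2** *Let the data terms be arbitrary, let $\sigma=\sigma(V)$, and let $0<\epsilon\le1/4$. If $f$ is a local minimum and $g$ is any labeling, then*

$$E_{data}(f)+\tfrac14E_{smooth}(f)\le\sum_p\ \max_{\gamma:\,V(\gamma,g_p)\le\epsilon V(f_p,g_p)}D_p(\gamma)+\frac{76\sigma}{\epsilon}E_{smooth}(g).$$

PROOF: Put $r_p=V(f_p,g_p)$. Draw $\omega$ uniformly from $[0,1]$, and call the numbers $e^{5(j+\omega)}$, $j\in\mathbb Z$, *scales*. If $r_p>0$, let $s_p$ be the largest scale not exceeding $\epsilon r_p$. Then $\ln(\epsilon r_p/s_p)$ is uniform on $[0,5]$, so

$$\mathbb E[1/s_p]=\frac{e^5-1}{5\epsilon r_p}\le\frac{30}{\epsilon r_p}.$$

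For each scale in use, draw a partition as in Section 3.2 and choose a representative of each cluster. Let $h_p$ be the representative of $g_p$ at scale $s_p$. If $r_p=0$, let $h_p=g_p$. In both cases $V(h_p,g_p)\le\epsilon r_p$, which bounds $E_{data}(h)$ as required.

Consider a pair with $\delta=r_q-r_p\ge0$, and let $v=V(g_p,g_q)$. Its bracket in (2) is at most

$$V(h_p,f_p)+V(f_p,h_q)\le(1+\epsilon)r_p+(r_p+v+\epsilon r_q)\le\tfrac52r_p+v+\tfrac14\delta.$$

If $r_p>0$, then $s_p\ne s_q$ with probability at most $\frac15\ln(r_q/r_p)\le\delta/(5r_p)$. The partition at scale $s_p$ separates $g_p$ and $g_q$ with probability at most $\sigma v\,\mathbb E[1/s_p]$. Hence

$$r_p\Pr[h_p\ne h_q]\le\delta/5+30\sigma v/\epsilon,$$

which also holds when $r_p=0$. Since $\delta\le v+V(f_p,f_q)$, the expected contribution of the pair per unit weight is at most

$$\tfrac34\delta+v+75\sigma v/\epsilon\le\tfrac34V(f_p,f_q)+76\sigma v/\epsilon.$$

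Take expectations in (2) and subtract $\frac34E_{smooth}(f)$. ■

The wide spacing of the scales is what keeps the coefficient $\frac34$ below one.

**Corollary 4.3** *If the data terms are sums of $(\ell,\theta)$-radial terms, then every local minimum $f$ and every labeling $g$ satisfy*

$$\tfrac14E(f)\le(3/\theta)^\ell E_{data}(g)+(304\,\sigma/\theta)\,E_{smooth}(g).$$

PROOF: Take $\epsilon=\theta/4$, and suppose $V(\gamma,g_p)\le\epsilon V(f_p,g_p)$. The inequality for $\varphi$ in Section 3.2 gives $d(\gamma,g_p)\le\epsilon d(f_p,g_p)$. Thus for any observation $I$,

$$d(\gamma,I)\le(1+\epsilon)d(g_p,I)+\epsilon d(f_p,I)\le\max\{3d(g_p,I),\,2\epsilon d(f_p,I)\}.$$

It follows that $D_p(\gamma)\le(3/\theta)^\ell D_p(g_p)+\frac12D_p(f_p)$ for a radial term, and hence for a sum of them. Substitute this into Theorem 4.2. ■

## 5 Recovering partitions from a guarantee

We now prove the converse. Fix $\ell\ge1$ and $\theta<1$, and put $\eta=(1-\theta)/2$. Assume that all local minima are within a factor $R\ge1$ whenever the data terms are $(\ell,\theta)$-radial with $d=V$. Lemma 5.1 turns this assumption into a random map on the labels. Theorem 5.2 iterates the map to build a partition.

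**Lemma 5.1** *Fix $a\in\mathcal L$ and put $r_\alpha=V(\alpha,a)$. There is a random map $\pi:\mathcal L\setminus\{a\}\to\mathcal L$ such that $V(\alpha,\pi(\alpha))\le(1-\eta)r_\alpha$ and*

$$\Pr[\pi(\alpha)\ne\pi(\beta)]\le\frac{R+2}{\eta}\Bigl(\frac1{r_\alpha}+\frac1{r_\beta}\Bigr)V(\alpha,\beta).$$

PROOF: Create one pixel for each $\alpha\ne a$, and make all pairs neighbors. Let $D_\alpha(a)=\lambda_\alpha(\theta r_\alpha)^\ell$, and let $D_\alpha(\gamma)=\lambda_\alpha V(\alpha,\gamma)^\ell$ for $\gamma\ne a$. The constant labeling $a$ is a local minimum exactly when, for all $S$ and $\gamma\ne a$,

$$\sum_{\alpha\in S}\lambda_\alpha\bigl[(\theta r_\alpha)^\ell-V(\alpha,\gamma)^\ell\bigr]\le V(\gamma,a)\sum_{\alpha\in S,\ \beta\notin S}u_{\alpha\beta}.$$

Maximize $\sum\lambda_\alpha(\theta r_\alpha)^\ell$ over $\lambda,u\ge0$, subject to these constraints and to $\sum u_{\alpha\beta}V(\alpha,\beta)\le1$. The last sum is the energy of the identity labeling, so this linear program has value at most $R$. Duality gives weights $z(S,\gamma)\ge0$ such that, for all $\alpha,\beta$,

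$$\sum_{S\ni\alpha,\ \gamma}z(S,\gamma)\bigl[(\theta r_\alpha)^\ell-V(\alpha,\gamma)^\ell\bigr]\ge(\theta r_\alpha)^\ell, \tag{3}$$

$$\sum_{S\text{ separating }\alpha,\beta;\ \gamma}z(S,\gamma)V(\gamma,a)\le R\,V(\alpha,\beta). \tag{4}$$

Let $\mu_\alpha$ be the total weight of the moves with $\alpha\in S$. By (3), $\mu_\alpha\ge1$. By (3) and Jensen's inequality, the weighted mean of $V(\alpha,\gamma)$ over these moves is at most $\theta r_\alpha$. Writing $x_+=\max(x,0)$, define

$$\psi_\alpha(S,\gamma)=\mathbf 1[\alpha\in S]\,\bigl((1-\eta)r_\alpha-V(\alpha,\gamma)\bigr)_+.$$

Then $\sum z\psi_\alpha\ge\eta\mu_\alpha r_\alpha$. The triangle inequality gives $\psi_\alpha\le V(\gamma,a)$, and it gives $|\psi_\alpha-\psi_\beta|\le2V(\alpha,\beta)$ when $\alpha,\beta\in S$. Using (4),

$$\frac{\sum z(\psi_\alpha-\psi_\beta)_+}{\sum z\psi_\alpha}\le\frac{(R+2\mu_\alpha)V(\alpha,\beta)}{\eta\mu_\alpha r_\alpha}\le\frac{(R+2)V(\alpha,\beta)}{\eta r_\alpha}. \tag{5}$$

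Draw independent triples $(S,\gamma,t)$, with $(S,\gamma)$ chosen in proportion to $z$ and $t$ uniform on $[0,\max V]$. Let $\pi(\alpha)$ be the label $\gamma$ of the first triple with $t<\psi_\alpha(S,\gamma)$. This label is within $(1-\eta)r_\alpha$ of $\alpha$. The first triple accepted by $\alpha$ or $\beta$ is rejected by the other with probability $\sum z|\psi_\alpha-\psi_\beta|/\sum z\max(\psi_\alpha,\psi_\beta)$. Applying (5) in both orders finishes the proof. ■

**Theorem 5.2** *$\sigma(V)\le52R/\eta^2$.*

PROOF: Suppose a cluster lies in the ball of radius $\Delta$ about $a$. Draw a radius uniformly from $[\Delta/4,\Delta/2]$, and group together the points within that radius of $a$. Group the other points by the value of $\pi$. Each new cluster lies in a ball of radius $(1-\eta)\Delta$. The map $\pi$ is used only on points with $r_\alpha\ge\Delta/4$, so a pair is separated with probability at most

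$$\Bigl(4+\frac{8(R+2)}\eta\Bigr)\frac{V(\alpha,\beta)}\Delta\le\frac{26R}{\eta}\cdot\frac{V(\alpha,\beta)}\Delta.$$

Start from $\mathcal L$ and refine all clusters repeatedly, as long as $\Delta>s/2$. The final clusters have diameter at most $s$. The values of $1/\Delta$ used form a geometric progression with sum at most $2/(\eta s)$. ■

Corollary 4.3 and Theorem 5.2 prove Theorem 3.1.

The order $\log k$ is attained even for 0-extension, with no perturbation of the data term. Take a bounded degree expander on $N$ vertices in which at least $|S|$ edges leave each set $S$ of size at most $N/2$. Choose $t=\Omega(\log N)$ so that balls of radius $2t$ have at most $N/4$ vertices. The labels are the vertices, with the graph distance truncated at $2t$, and one more label $a$ at distance $t$ from all of them. The pixels form the same graph with unit weights, and $D_p=V(\cdot,p)$.

The identity labeling has energy $O(N)$. The constant labeling $a$ has energy $Nt$ and is a local minimum. Indeed, a move with $|S|\le N/2$ pays at least $t|S|$ on its boundary and saves at most that much. In a larger move, at least half of the moved pixels lose $t$, and the others save at most $t$ each.

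## 6 The truncated absolute distance

We now prove Theorem 3.2. We average (1) over a family of moves directed toward $g=f^*$, and then bound the result separately for each pair and each pixel.

Divide all labels by $M$ and rescale the weights, so that $V(\alpha,\beta)=\min(1,|\alpha-\beta|)$. Define $D_p$ by its formula on the whole grid $\mathbb Z/M$, and by linear interpolation elsewhere. For fixed $S$, the function $\gamma\mapsto E(f^{S\to\gamma})$ is linear between grid points. It does not decrease as $\gamma$ moves away from the label range. Hence (1) holds for all real $\gamma$.

### 6.1 Jumps and nudges

Put $\kappa=4/3$. A *profile* is a pair of absolutely continuous functions $y,n$ on $[0,\infty)$ of the following form. The function $y$ is nondecreasing, $y(0)=0$, and $\min(r,\frac12)\le y(r)\le\frac12$. With $w(r)=r+y(r)$,

$$n(r)=r-\tfrac83\int_0^rw(t)\,dt+\tfrac23w(r)^2\qquad(r\le\tfrac12). \tag{6}$$

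For $r>\frac12$ we require $n\ge0$ and $-\frac13\le n'\le0$. The value (6) is also nonnegative: $w'\ge1$ gives $\int_0^rw\le rw-r^2/2$, so $n\ge r-\frac43r^2+\frac23(w-2r)^2$.

A pixel with current label $a$ and target $\alpha=a+r\ge a$ receives the *nudge* $n(r)$ and the *jump interval*

$$J=[\alpha-\min(r,\tfrac12),\ \alpha+y(r)].$$

For $\alpha<a$ we reflect the interval about $a$ and negate the nudge. The length $|J|$ is $w$ for $r\le\frac12$ and $1$ afterwards. Therefore, for almost all $r$,

$$n'\ge1-\kappa|J|+\kappa wy'. \tag{7}$$

Let $J_p$ and $n_p$ be the interval and signed nudge for $(f_p,g_p)$. We use two kinds of moves.

- **Jumps.** For each real $\gamma$, move $\{p:\gamma\in J_p\}$ to $\gamma$. Integrate the change of energy against $\kappa\,d\gamma$.
- **Nudges.** For each label $a$, each sign and each $\tau>0$, move $\{p:f_p=a,\ \pm n_p>\tau\}$ to $a\pm t$. Differentiate the energy at $t=0^+$, integrate over $\tau$, and sum over labels and signs.

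Both totals are nonnegative by (1). Adding them to $E(f)$ gives

$$E(f)\le\sum_pT_p+\sum_{\{p,q\}\in\mathcal N}u_{pq}T_{pq}, \tag{8}$$

where, writing $a=f_p$ and $b=f_q$,

$$T_p=D_p(a)+\kappa\int_{J_p}\bigl(D_p(\gamma)-D_p(a)\bigr)d\gamma+\frac{d}{dt}D_p(a+tn_p)\Big|_{t=0^+},$$

$$T_{pq}=V(a,b)+\kappa\int\bigl(V(a_\gamma,b_\gamma)-V(a,b)\bigr)d\gamma+N_{pq}.$$

Here $a_\gamma$ is $\gamma$ if $\gamma\in J_p$ and $a$ otherwise, and $b_\gamma$ is defined likewise. The term $N_{pq}$ bounds the effect of the nudges:

$$N_{pq}=\begin{cases}|n_p-n_q|&a=b,\\ \operatorname{sign}(a-b)\,(n_p-n_q)&0<|a-b|<1,\\ 0&|a-b|\ge1.\end{cases}$$

### 6.2 Smoothness term

We first consider pairs with a common target, and then let one target vary.

**Lemma 6.1** *For any profile, if $g_p=g_q$ then $T_{pq}\le0$.*

PROOF: Translate the common target to $0$. There are three cases.

Suppose $|a-b|\ge1$. We may assume $|b|\ge\frac12$, so $J_p\subseteq J_q=[-\frac12,\frac12]$ and

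$$T_{pq}=\kappa\int_{J_q\setminus J_p}V(a,\gamma)\,d\gamma-\tfrac13.$$

The integral vanishes if $r=|a|\ge\frac12$. Otherwise it equals $\frac12[(\frac12-r)^2+(\frac12+r)^2-w^2]$, which is at most $\frac14$ because $w\ge2r$.

Suppose next that $|a-b|<1$ and that $a,b$ are on the same side of $0$. The case $a=b$ is trivial, so by symmetry take $a=-r$ and $b=-s$ with $0\le r<s$. The interval $J(t)$ of a pixel at $-t$ grows with $t$. If $\gamma$ enters it at time $t\in(r,s]$, then

$$V(a,\gamma)-V(a,b)\le|\gamma+t|-(s-t).$$

Here $|\gamma+t|$ is $0$ for entry at the left end and $w(t)$ for entry at the right end. Each $\gamma\in J(r)$ contributes $-(s-r)$. Integrating over $\gamma$ and using $N_{pq}=n(r)-n(s)$, we get

$$T_{pq}\le\int_r^s\bigl(1+\kappa wy'-\kappa|J(t)|-n'\bigr)dt,$$

which is at most $0$ by (7).

Finally, suppose $|a-b|<1$ and $0$ lies strictly between $a$ and $b$. Insert an imaginary pixel with label and target $0$. Both $V(a,b)$ and $N_{pq}$ split additively over the two new pairs, and $V(a_\gamma,b_\gamma)\le V(a_\gamma,0)+V(0,b_\gamma)$. The previous case applies to each pair. ■

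**Lemma 6.2** *Let $\rho\ge8/3$, and suppose that almost everywhere*

*(i) $1+2\kappa wy'\le\rho$ for $r<\frac12$;*

*(ii) $\kappa\min(2,r+\frac12)+|n'|\le\rho$ for $r>\frac12$;*

*(iii) $\frac43-\frac23(\frac32-r)_+^2+n\le\rho/2$ for $r>\frac12$.*

*Then $T_{pq}\le\rho V(g_p,g_q)$ for every pair.*

PROOF: Fix $b=f_q$, and let $J^\alpha,n^\alpha$ be the interval and nudge of $q$ when its target is $\alpha$. By the triangle inequality, changing this target from $\alpha$ to $\beta$ changes $T_{pq}$ by at most

$$\delta(\alpha,\beta)=\kappa\int_{J^\alpha\triangle J^\beta}V(\gamma,b)\,d\gamma+|n^\alpha-n^\beta|.$$

By Lemma 6.1 it suffices to prove $\delta\le\rho V$. Note that $\delta$ satisfies the triangle inequality.

Let the target move at unit speed, at distance $r$ from $b$. For $r<\frac12$ only the far end of the interval moves. Its distance from $b$ is $w\le1$, so the speed measured in $\delta$ is

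$$\kappa w(1+y')+|1-\kappa w+\kappa wy'|=\max(1+2\kappa wy',\ 2\kappa w-1)\le\rho.$$

For $r>\frac12$ both ends move, and the speed is the left side of (ii). Hence $\delta(\alpha,\beta)\le\rho|\alpha-\beta|$.

In particular $\delta(\alpha,b)\le\rho/2$ when $|\alpha-b|\le\frac12$. For larger distances, $\delta(\alpha,b)$ is the left side of (iii). Thus $\delta(\alpha,\beta)\le\delta(\alpha,b)+\delta(b,\beta)\le\rho$. ■

### 6.3 Data term

**Lemma 6.3** *For absolute data terms there is a profile with $T_{pq}\le\frac83V(g_p,g_q)$ and $T_p\le\frac83D_p(g_p)$.*

PROOF: Define $y$ by $r=\frac45(y^2+y^3)$ for $r\le\frac3{10}$, and by $y=\frac12$ afterwards. On the first range,

$$wy'=\frac{5+4y+4y^2}{8+12y}\le\frac58,$$

which gives (i) with $\rho=8/3$. Also $\int_0^{1/2}w=\frac38-\int_0^{1/2}\frac45(y^2+y^3)\,dy=\frac{79}{240}$, so $n(\frac12)=\frac{13}{45}$. For $r\ge\frac12$ put

$$n(r)=\min\Bigl\{\tfrac{13}{45},\ \int_r^\infty\min\bigl(\tfrac13,\kappa(\tfrac32-t)_+\bigr)dt\Bigr\}.$$

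At $r=\frac12$ the integral is $\frac7{24}>\frac{13}{45}$, so $n$ is continuous. We have $|n'|\le\kappa(\frac32-r)_+$ and $n\le\frac23(\frac32-r)_+^2$, which give (ii) and (iii).

For the data term, normalize to $\lambda_p=1$, $f_p=0$ and $g_p=r>0$; the case $r=0$ is trivial. Write $T(I)$ for $T_p$ when $D_p=|\cdot-I|$. Put $B=\kappa\int_J\gamma\,d\gamma+n$. For $r\le\frac12$, $B$ is the quantity $\delta(r,0)$ of Lemma 6.2. For $r\ge\frac12$ it is $\frac43r+n$. In both cases $B\le\frac83r$.

If $I\le0$, then $T(I)=|I|+B\le\frac83|r-I|$. If $I>0$, then

$$T(I)=I+\kappa\int_J(|\gamma-I|-I)\,d\gamma-n.$$

This function is convex, has slope at most $1$, and satisfies $T(0^+)\le B$. Moreover $T(r)\le0$. For $r<1$ this is Lemma 6.1, applied to a neighbor with label and target $r$. For $r\ge1$ we have $T(r)=(1-r)/3-n$. Hence $T(I)\le\frac83(r-I)$ on $(0,r]$, and $T(I)\le I-r$ for $I>r$. ■

**Lemma 6.4** *For $M\ge2$ and the data terms of Theorem 3.2(b), there is a profile with $T_{pq}\le3V(g_p,g_q)$ and $T_p\le3D_p(g_p)$.*

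The proof is a calculation, given in the appendix. Substituting Lemmas 6.3 and 6.4 into (8) proves the upper bounds of Theorem 3.2. The remaining case $M=1$ of part (b) is the Potts model, where [3] gives the factor $2$.

### 6.4 A worst case local minimum

Let $M$ be even. We return to integer labels $0,\dots,b$, where $b=N+2M$ and $N>2M$. Take free pixels $q_1,\dots,q_N$ with no data term. Take also pixels $z_1,\dots,z_N,z_b$, where a huge data weight pins $z_i$ to the label $i$. The interaction weights are as follows, added where they overlap.

| pairs | weight |
|---|---|
| $\{q_i,z_i\}$ | $1$ |
| $\{q_i,q_{i+1}\}$, cyclically | $M/8$ |
| all $\{q_i,q_j\}$ | $1/(2N)$ |
| $\{q_i,z_b\}$ | $M/N$ |

Labeling every $q_i$ with $b$ costs $MN$. Labeling $q_i$ with $i$ costs at most $\frac38MN+O(M^2)$. The following lemma therefore completes Theorem 3.2 as $N\to\infty$.

**Lemma 6.5** *The labeling that gives every $q_i$ the label $b$ is a local minimum.*

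PROOF: Moving a pinned pixel cannot help. Move $s\ge1$ free pixels to $\gamma$. The only saving is the sum of $(M-|\gamma-i|)_+$ over the moved pixels. It is at most $M^2$. It is also at most $sM/2+M^2/4$, because $(M-|x|)_+\le M/2+(M/2-|x|)_+$.

A positive saving forces $V(\gamma,b)=M$. The last two rows of the table then cost

$$L(s)=Ms\,(N-s+2M)/(2N).$$

If $s\le2M$, then $L(s)\ge sM/2$, and the cycle costs at least $M^2/4$ more. If $s\ge2M$, then $L(s)\ge M^2$, since $L$ is concave and $L(2M)=L(N)=M^2$. ■

## 7 Running time

Our upper bounds are nonnegative combinations of the inequalities (1). In Section 4 the total weight is at most $k$. In Section 6 we may assume $M\le k$. Each derivative is $M$ times the change over one grid step, so the total weight is $O(k^2)$.

Suppose we accept a move only if it lowers the energy by a fraction $\xi$. At termination, (1) holds with error at most $\xi E(f)$, and our bounds hold with error $O(k^2\xi)E(f)$. Taking $\xi$ to be a small multiple of $\epsilon/k^2$ loses only a factor $1+\epsilon$. For integer energies with initial value $E_0\ge2$, at most $O(k^2\epsilon^{-1}\log E_0)$ moves are accepted. Finding each takes at most $k$ graph cuts.

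## 8 Conclusions

For restoration energies, the quality of expansion moves is governed by how well the label space can be partitioned, and the ratio $c$ plays no role. For the truncated absolute distance, the factors $8/3$ and $3$ are below the bounds proved for range moves and linear programming.

We have not optimized the constants of Section 4, and our lower bounds use general weighted neighborhood systems rather than grids. For quadratic data terms, the exact factor lies between $8/3$ and $3$ and remains open.

## Appendix: Quadratic data terms

We prove Lemma 6.4. For $r\le\frac12$ take $y=\frac32r-r^2$. By (6), the ratio $\nu=n/r$ is

$$\nu=1+\tfrac56r-\tfrac{22}9r^2+\tfrac23r^3,$$

so $n(\frac12)=\frac49$. For $r\ge\frac12$ take $n=\frac13(\frac{11}6-r)_+$, and again write $\nu=n/r$.

Lemma 6.2 applies with $\rho=3$. For (i), $wy'\le\frac52r(\frac32-2r)\le\frac{45}{64}<\frac34$. Condition (ii) is immediate. The left side of (iii) is largest at $r=\frac54$, where it equals $\frac{107}{72}$.

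For $r\le\frac12$ put $z=\frac12-r$. On this range $\nu$ is concave with end values $1$ and $\frac89$, and $\nu\le1+\frac53rz$. Hence

$$\tfrac89\le\nu\le1+\tfrac56z. \tag{9}$$

In particular $n\le\frac12$ for all $r$.

**The case $C=\infty$.** If $f_p=g_p$ there is nothing to prove. Otherwise normalize to $f_p=0$ and $g_p=r=j/M$, with $j$ a positive integer. Put $x=\gamma/r$ and $i=I_p/r$. Up to a constant factor, $D_p=\operatorname{sq}(x)-2ix+i^2$, where $\operatorname{sq}$ interpolates $x^2$ linearly on $\mathbb Z/j$. We have $\operatorname{sq}(x)\le x^2+1/(4j^2)$ and $\operatorname{sq}'(0^+)=1/j$. Thus $T_p=i^2-2iP+Q$, where

$$P=\nu+\kappa\int_Jx\,d\gamma,\qquad Q=\nu/j+\kappa\int_J\operatorname{sq}(x)\,d\gamma.$$

We must show that

$$G(i)=3(1-i)^2-T_p=2i^2-2(3-P)i+3-Q\ \ge\ 0.$$

On $[0,\frac12]$, $P=1+5r-\frac{52}9r^2+\frac43r^3$ increases from $1$ to $\frac{20}9$. Afterwards $P=\frac43+\nu\le\frac{20}9$. So $1\le P\le\frac94$, and

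$$\min_{i\in\mathbb R}G(i)=P-Q+\tfrac12(P-1)(3-P)\ge\tfrac{11}8P-Q-\tfrac38. \tag{10}$$

*Suppose $j\ge2$ and $r\le\frac12$.* Put $H=\frac52-r\ge2$ and $P_0=P-\nu=\frac23rH^2\le\frac{25}6r$. Then $\kappa\int_Jx^2d\gamma=\frac23HP_0$ and $\kappa|J|\le P_0$, so $Q\le\nu/2+(\frac23H+\frac1{16})P_0$. By (9), the right side of (10) is at least

$$\tfrac78\nu-\tfrac{25}6r\bigl(\tfrac{17}{48}-\tfrac23r\bigr)-\tfrac38\ge\tfrac79-\tfrac15-\tfrac38>0.$$

*Suppose $j\ge2$ and $r\ge\frac12$.* Now $Q\le\nu/2+\frac43+\frac1{9r^2}+\frac1{12}$. By (10) it suffices that

$$r^2+7r(\tfrac{11}6-r)_+\ge\tfrac83.$$

This holds at $r=\frac12$ and $r=\frac{11}6$. The left side is concave between these points and increasing afterwards.

*Suppose $j=1$.* Then $r\le\frac12$ and $i$ is an integer. The vertex of $G$ lies in $[0,1]$, so it suffices to check $G(0)=3-Q$ and $G(1)=2P-Q-1$. The variable $x$ ranges over $[0,2+z]$, and

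$$Q=\nu+\tfrac43r\bigl(3+4z+\tfrac52z^2\bigr)\le1+\tfrac56z+\tfrac43\bigl(\tfrac32-z\bigr)\le3,$$

$$2P-Q=\nu+\tfrac43r\bigl(1-\tfrac32z^2\bigr)\ge\nu+\tfrac56r\ge1+\tfrac53r-\tfrac{22}9r^2\ge1.$$

**The case $2M^2\le C<\infty$.** Return to integer labels and take $\lambda_p=1$. Put $A=(f_p-I_p)^2$ and $B=(g_p-I_p)^2$. The jumps of $p$ have total weight at most $\frac43$, its nudge has size at most $M/2$, and $D_p$ is $2\sqrt C$-Lipschitz.

If $B\ge C$, then $T_p\le\frac43C+M\sqrt C\le3C$.

If $B<C$ and $A\le C$, then $D_p$ is at most the untruncated term and agrees with it at $f_p$ and $g_p$. The bound for $C=\infty$ applies.

If $B<C<A$, then no move increases $D_p$, so $T_p\le C$. This suffices when $B\ge C/3$. Otherwise $|f_p-g_p|\ge(1-1/\sqrt3)\sqrt C\ge M/2$, so $J_p$ is the full interval of length $M$ centered at $g_p$. Then

$$T_p\le C+\tfrac43\bigl(B+\tfrac1{12}M^2+\tfrac14-C\bigr)\le\tfrac43B.\qquad■$$
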